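# A SUM RULE FOR THE SPURIOUS FIT OF PROFILED FORWARD REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Profiled forward regression (PFR) multiplies the data of a partially linear model by $I-S$, where $S$ is a smoothing matrix, and then selects predictors greedily. We ask how $S$ affects the speed at which PFR fits noise. We consider $d$ independent normal predictors, normal errors, a fixed signal, $\log d=n^{\xi+o(1)}$, and a smoother with small bias and effective dimension $n^{\zeta+o(1)}$, where $0<\zeta<\xi<1/3$. Under a condition on the smallest singular values of $I-S$, the log residual sum of squares falls behind its unprofiled rate by $2\sum\log\{(1-a)/a\}$ to first order, where $a$ runs over the squared singular values in $(0,1/2)$. For kernel smoothers with bandwidth $h$ on asymptotically uniform designs, this gives an explicit threshold, of order $n/\sqrt{h\log d}$, for the path length over which the extended BIC selects the true model. For projection smoothers, the criterion fails polynomially earlier. The threshold is sharp for the local constant smoother. For the local linear smoother, we prove consistency below it, while failure above it requires the singular value condition.

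*Key words and phrases:* Extended BIC, partially linear model, profiled forward regression, smoothing matrix, spurious correlation, ultrahigh dimensional predictor.

## 1. Introduction

When there are far more predictors than observations, forward regression continues to find well-fitting variables after the signal is exhausted. The final model is usually chosen by minimizing a criterion along the solution path, so the speed of this spurious fit matters. We study it in the partially linear model

$$Y=X^\top\beta+g(U)+\varepsilon, \tag{1.1}$$

where $X\in\mathbb R^d$, $U\in[0,1]$, and $g$ is unknown.

For linear models, Wang (2009) proved that forward regression is screening consistent and combined it with the extended BIC of Chen and Chen (2008). Liang, Wang and Tsai (2012) carried this over to (1.1). Their profiled forward regression (PFR) works with the partial residuals of Speckman (1988), formed by local linear smoothing, and minimizes BIC over all $n$ steps. Extensions are given by Li et al. (2017) and Li, Jia and Song (2027). The latter point out that the path must be stopped well before step $n$, since the residuals eventually vanish. In these analyses, the smoother contributes an error that is shown to be negligible for screening.

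Spurious fit has been studied mainly without profiling. Fan, Guo and Hao (2012) and Fan, Shao and Zhou (2018) quantified spurious correlations, and Su (2018) located the first false selection. Ing and Lai (2011) obtained consistent selection from greedy paths of length $O(\sqrt{n/\log d})$. More recently, Koka et al. (2026) described the conditional law of rotationally invariant null predictors along a path, and Tiomoko (2026) computed the noise fitted in a fixed number of boosting steps. Kernel-profiled predictors are not rotationally invariant, however, because the smoother is not a projection.

This raises a question that seems not to have been asked: does the choice of smoother change how fast PFR overfits? A kernel smoother appreciably alters only $O(1/h)$ of the $n$ directions, so one might expect little effect. We show instead that the residual concentrates in these directions, and we compute the resulting delay from the singular values of $I-S$. Under the conditions of Section 3, the delay lengthens the usable part of the path by a power of $n$. An analogy is the delay of conjugate gradients by small eigenvalues (van der Sluis and van der Vorst (1986)).

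Section 2 defines the lag of the path, and Section 3 states the results. Section 4 gives an example, and Section 5 concludes. The proofs are in the Appendix.

## 2. Profiled Forward Regression

### 2.1. Model and notations

Let $\mathbb Y\in\mathbb R^n$ and $\mathbb X\in\mathbb R^{n\times d}$ contain $n$ observations from (1.1). We condition on $U_1\le\dots\le U_n$ and write $\mathbf g=(g(U_1),\dots,g(U_n))^\top$. The true model is $\mathcal M_T=\{j:\beta_j\ne0\}$, and its size is $d_0$. The smoothing matrix $S$ depends only on the $U_i$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

### 2.2. The algorithm and its lag

Let $\mathrm{RSS}(\mathcal M)$ be the residual sum of squares from regressing $(I-S)\mathbb Y$ on the columns of $(I-S)\mathbb X$ in $\mathcal M$. Starting from the empty model, PFR obtains $\mathcal M^{(j)}$ from $\mathcal M^{(j-1)}$ by adding the predictor that reduces RSS the most. The two criteria of Liang, Wang and Tsai (2012) are

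$$\mathrm{BIC}_2(\mathcal M)=\log\frac{\mathrm{RSS}(\mathcal M)}n+\frac{2|\mathcal M|\log d}n,\qquad \mathrm{BIC}_1(\mathcal M)=\mathrm{BIC}_2(\mathcal M)+\frac{|\mathcal M|\log n}n .$$

Let $\widehat{\mathcal M}$ minimize either criterion over $\mathcal M^{(1)},\dots,\mathcal M^{(\bar k)}$.

Put $R_k=\mathrm{RSS}(\mathcal M^{(d_0+k)})$. The largest of $d$ independent squared null correlations in dimension $m$ is about $2m^{-1}\log d$. We therefore define the *lag* of the path by

$$\Lambda_k=\log(R_k/R_0)+s_k,\qquad s_k=\sum_{i=0}^{k-1}\frac{2\log d}{n-i}.$$

Let $a_1\le a_2\le\cdots$ be the positive eigenvalues of $(I-S)^\top(I-S)$. Set $\psi(a)=\log\{(1-a)/a\}$ for $a<1/2$ and $\psi(a)=0$ otherwise, and define

$$\Gamma_n=2\sum_i\psi(a_i),\qquad \Gamma_n(\epsilon)=2\sum_{a_i\ge\epsilon}\psi(a_i).$$

## 3. Theoretical Properties

### 3.1. The technical conditions

Let $J=J_n$ measure the effective dimension of the smoother.

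**(C1)** (*Normality*) The entries of $\mathbb X$ are $N(0,1)$, the errors are $N(0,\sigma^2)$, and all are independent. The quantities $\sigma>0$, $d_0\ge1$ and the nonzero $\beta_j$ are fixed.

**(C2)** (*Divergence Speed*) $\log d=n^{\xi+o(1)}$ and $J=n^{\zeta+o(1)}$, where $0<\zeta<\xi<1/3$.

**(C3)** (*Smoother*) $\|S\|=O(1)$, $\|S\|_*=O(J)$, and $|(I-S)\mathbf g|^2=O(n/\log d)$.

**(C4)** (*Small Singular Values*) $\lim_{\epsilon\downarrow0}\limsup_nJ^{-1}\sum_{a_i<\epsilon}\log(1/a_i)=0$.

Condition (C1) is stronger than screening requires, and it isolates the effect of the smoother. Condition (C2) includes $\log d=n^{3/10}$, the largest dimension allowed by Liang, Wang and Tsai (2012). The matrix $S$ need not be symmetric. Condition (C4) is not needed for the lower bound in Theorem 1(a).

### 3.2. The sum rule

**Theorem 1.** *Assume* (C1)–(C3). *Fix $0<\varsigma\le1/2$ and let $\bar k=o(n)$. The following hold uniformly for $n(J/\log d)^{1-\varsigma}\le k\le\bar k$.*

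(a) *For every fixed $\epsilon>0$, $\Lambda_k\ge\Gamma_n(\epsilon)-o_p(J)$.*

(b) *If* (C4) *also holds, then*

$$\Lambda_k=2\sum_{a_i<1/2}\log\frac{1-a_i}{a_i}+o_p(J). \tag{3.1}$$

The sum in (3.1) depends on the smoother alone. Directions that profiling removes entirely cost nothing, and neither do those that keep at least half their variance.

Informally, the cutoff arises as follows. On the time scale $s_k$, a residual component with eigenvalue $a$ decays at rate $a$, while the norm of the residual decays at rate $1/2$. If $a<1/2$, the component grows in relative size until it obstructs the fit. The proof shows that the distribution of $a(1-a)$ over the remaining eigenvalues is nearly conserved. In effect, an eigenvalue can leave $(0,1/2)$ only by moving from $a$ to $1-a$.

### 3.3. Selection consistency and its breakdown

We next specialize to kernel smoothers.

**(C5)** (*Kernel Smoothing*) $S$ is the local constant or local linear smoother with bandwidth $h=1/J$. The kernel $K$ is a symmetric Lipschitz density on $\mathbb R$, supported on $[-1,1]$, with $K(0)>0$. Moreover, $\max_i|U_i-i/n|=o(h)$, $g$ is Lipschitz, and $h^2\log d=O(1)$.

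The design requirement holds for equally spaced points and, in probability, for a uniform sample. With $\widehat K(x)=\int K(v)\cos(xv)\,dv$, let

$$\Gamma_K=\frac2\pi\int_0^\infty\psi\big(\{1-\widehat K(x)\}^2\big)\,dx\in(0,\infty),\qquad k^*=n\Big(\frac{\Gamma_K}{h\log d}\Big)^{1/2}.$$

**Theorem 2.** *Assume* (C1), (C2) *and* (C5), *and fix $0<\epsilon<1$. The following hold for both* $\mathrm{BIC}_1$ *and* $\mathrm{BIC}_2$.

(a) *If $d_0\le\bar k\le(1-\epsilon)k^*$, then $P(\widehat{\mathcal M}=\mathcal M_T)\to1$.*

(b) *Suppose that $S$ is local constant, or that it is local linear and satisfies* (C4). *Then $h\Gamma_n\to\Gamma_K$. If $\bar k\ge(1+\epsilon)k^*$, then $P(|\widehat{\mathcal M}|>k^*)\to1$.*

For comparison, assume (C1)–(C3) and let $S$ be an orthogonal projection, as with regression splines. Then both criteria already overfit when $\bar k\ge Cn\log n/\log d$, for a constant $C$. This is verified at the end of Appendix B.

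## 4. An Example

Take $h=n^{-1/5}$ and $\log d=n^{3/10}$. For the Epanechnikov kernel, numerical integration gives $\Gamma_K\approx8.2$. With local linear profiling, either criterion can therefore be minimized over about $2.8\,n^{19/20}$ steps and still select the true model. With a projection of rank $n^{1/5}$, both fail within $O(n^{7/10}\log n)$ steps.

This comparison is asymptotic, and we report no simulations. At ordinary sample sizes $k^*$ can exceed $n$, so it should not be read as a finite sample stopping rule.

## 5. Conclusion

We have shown that the smoother, although negligible for screening, governs the late part of the PFR path through the sum rule (3.1). Three questions remain. The first is to verify (C4) for the local linear smoother, where negative boundary weights obstruct our argument. The second is the regime $\log d\lesssim1/h$, which (C2) excludes. The third is the extension to predictors that are correlated or depend on $U$.

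## Appendix

### Appendix A. Technical Lemmas

Lemma A.1 describes the selected column. Lemmas A.2 and A.3 give the conservation law. Lemmas A.4 and A.5 control the dependence on earlier steps, which is needed for the instability result in Lemma A.6. Lemma A.7 treats kernel smoothers.

Write $L=\log d$, and let $c,C$ denote positive constants. Both $x\prec y$ and $x=O_\prec(y)$ mean $|x|\le y(\log n)^C$. By (C2), $J/L$ and $L^3/n$ tend to zero polynomially. We use three standard facts.

* For standard normal $z$ and $M\succeq0$, the probability that $|z^\top Mz-\operatorname{tr}M|>2\|M\|_F\sqrt x+2\|M\|x$ is at most $2e^{-x}$ (Laurent and Massart (2000)).
* A Euclidean martingale starting at zero, with increments bounded by $b_i$, exceeds $x$ in norm with probability at most $2\exp\{-x^2/(2\sum b_i^2)\}$ (Pinelis (1994)). We call this Azuma's inequality.
* A martingale array is asymptotically normal if its increments are uniformly $o(1)$ and its total conditional variance converges in probability to a positive constant (Hall and Heyde (1980, Corollary 3.1)).

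**Reduction.** By the first fact and a union bound, the profiled columns have inner products $n\{1(j=l)+o_p(1)\}$ with each other, and $n\{\beta_j+o_p(1)\}$ with the profiled response, uniformly. Hence, with probability tending to one, $\mathcal M^{(d_0)}=\mathcal M_T$ and every earlier model has a larger BIC. It thus suffices to study the path *started from* $\mathcal M_T$, which we do for $k\le n/2$ steps.

**The state.** Let $Q_k$ project off the profiled columns in the model after $k$ such steps, and let $\eta=\mathbf g+(\varepsilon_1,\dots,\varepsilon_n)^\top$. Put $H_k=(I-S)^\top Q_k(I-S)$, and let $\Pi_k$ project onto its range $V_k$. Define

$$D_k=\Pi_k-H_k,\quad p_k=H_k\eta,\quad \Phi_k=|p_k|^2,\quad \theta_k=p_k/|p_k|,\quad \mu_{j,k}=\theta_k^\top D_k^j\theta_k .$$

Set $m=n-k$ and $\delta_k=2L/m$. We often drop the index $k$, and $\Delta$ denotes the increment from $k$ to $k+1$. Inverses and determinants are taken on $V_k$.

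We have $R_k=\eta^\top H_k\eta=\Phi_k\,\theta_k^\top H_k^{-1}\theta_k$. Adding a raw column $z$ of $\mathbb X$ reduces $R_k$ by $\Phi_kT_k(z)^2$, where $T_k(z)=\langle z,\theta_k\rangle/(z^\top H_kz)^{1/2}$. Let $z=z_{k+1}$ be the selected column, with its sign chosen so that $\tau_k=T_k(z)>0$. Write $z=t\theta_k+\tilde z$ with $\tilde z\perp\theta_k$. Then

$$H_{k+1}=H-Hzz^\top H/(z^\top Hz). \tag{A.1}$$

Suppose $M\succeq0$ has range $V_k$, and $M'$ is obtained from $M$ by the rule (A.1). Then $M'$ has range $V_{k+1}=\{f\in V_k:f\perp z\}$, and $M'M^{-1}f=f$ for $f\in V_{k+1}$. Hence

$$M'^{-1}=\Pi_{k+1}M^{-1}\Pi_{k+1},\qquad \det M'=\det M\cdot|\Pi z|^2/(z^\top Mz). \tag{A.2}$$

The positive eigenvalues therefore interlace at every step, including the $d_0$ steps leading to $H_0$. The $j$th smallest cannot decrease and the $j$th largest cannot increase. By (C3),

$$\|H_k\|\le C,\qquad \|D_k\|_*\le CJ,\qquad \dim V_k=m+O(J).$$

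Let $|D|$ denote the matrix absolute value. With probability tending to one, $R_0\asymp n$ and $\eta^\top H_0|D_0|\eta=O(n/L+J)$. Thus

$$\mu_{1,0}=O(1/L),\qquad \Phi_0/R_0=1+O(1/L). \tag{A.3}$$

**The conditional law.** Let $\mathcal F_k$ be generated by $\eta$, the relevant columns, and the first $k$ selected columns with their indices. Write $P_k$ and $E_k$ for conditioning on $\mathcal F_k$, and let $\gamma=N(0,I_n)$. As in selective inference (Tibshirani et al. (2016)), the history imposes inequality constraints. Given $\mathcal F_k$, the $N=d-d_0-k$ unused columns are independent with law $\gamma(\cdot\mid\mathcal K_k)$, where

$$\mathcal K_k=\{z:|T_i(z)|<\tau_i\text{ for all }i<k\}.$$

If $W_k$ is the distribution function of $|T_k|$ under this law, then $z_{k+1}$ has $\gamma$-density

$$q(z)=2N\gamma(\mathcal K_k)^{-1}\,1(z\in\mathcal K_k)\,W_k(T_k(z))^{N-1}. \tag{A.4}$$

The ratio $\gamma(\mathcal K_{k+1})/\gamma(\mathcal K_k)=W_k(\tau_k)$ is a maximum of $N$ uniform variables. By Markov's inequality, $\gamma(\mathcal K_k)\ge1-n^2/d$ for all $k\le n/2$, with probability tending to one.

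**Lemma A.1.** *Suppose $\gamma(\mathcal K_k)\ge1-n^2/d$. Let the vector $f$ and the matrix $M\succeq0$ be $\mathcal F_k$-measurable, with $\|M\|\le C$. With conditional probability at least $1-n^{-100}$, both $t^2$ and $m\tau_k^2$ equal $2L+O(\log n)$, and*

$$|\langle\tilde z,f\rangle|\le C|f|\sqrt{\log n},\qquad \tilde z^\top|D|\tilde z\le CJ,\qquad z^\top Mz=\operatorname{tr}M+O(\sqrt{n\log n}).$$

*Moreover, $P_k(m\tau_k^2>2L-\log L+x)\le Ce^{-x/2}$ for $0\le x\le L$.*

**Proof.** Outside a set of $\gamma$-measure $2e^{-3L}$, we have $z^\top Hz=m\{1+O(\sqrt{L/n})\}$. Since $L^3=o(n)$, this gives

$$\gamma(mT_k^2>x)\asymp L^{-1/2}e^{-x/2},\qquad L\le x\le3L.$$

The last assertion follows from $q\le4d$. In the other direction,

$$P_k(m\tau_k^2<2L-8\log n)\le\{1-(cn^4L^{-1/2}-n^2)/d\}^N\le e^{-n}.$$

This proves the claims for $\tau_k$ and $t$, and shows that $t^2\ge2L-9\log n$ except with probability $Ce^{-L}$.

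Under $\gamma$, $t$ and $\tilde z$ are independent. Hence $P_k(\tilde z\in E)\le n^5\gamma(\tilde z\in E)+Ce^{-L}$ for every Borel set $E$. The remaining claims follow from the normal tail bounds and $L\le\sqrt n$. ∎

Along the path we use Lemma A.1, and Azuma's inequality at level $n^{-100}$, at most $O(n^5)$ times. We stop the process if one of these bounds fails, or if (A.3) or the hypothesis of Lemma A.1 fails. This has probability $o(1)$, and all statements below concern times before the stop. Martingale increments are truncated to the event of Lemma A.1. Since $q\le4d$, this changes their first two conditional moments by $O(n^{-20})$.

**Lemma A.2.** *Let $\rho=(\sqrt{L\mu_2\log n}+\log n)/n$. Then*

$$\Delta\log\Phi=\delta(2\mu_1-1)+O(\rho),\qquad \Delta\log\det H=\delta\mu_1+O(\rho+J/n),$$

$$\Delta\mu_1=\delta(2\mu_2-\mu_1-\mu_1^2)+O(\rho),\qquad \Delta\mu_2=O(\delta).$$

*For each small fixed $\lambda>0$, there is a bounded sequence $b_k$ such that*

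$$\Delta\{\log\det(I+\lambda HD)+b\}=O(\rho+J/n).$$

**Proof.** For small real $u$, put $M_u=H(I-uD)^{-1}$ and $\chi_u=\theta^\top(I-uD)^{-1}\theta$. Since $M_u^{-1}=(1-u)H^{-1}+u\Pi$, (A.2) shows that $M_u$ also evolves by the rule (A.1). The quantity $\Psi_u=u\Phi\chi_u$ equals $R-(1-u)\eta^\top M_u\eta$. Therefore

$$\frac{\Delta\Psi_u}\Phi=(1-u)\frac{\langle z,(I-uD)^{-1}\theta\rangle^2}{z^\top M_uz}-\frac{t^2}{z^\top Hz}=\delta\{(1-u)\chi_u^2-1\}+O(\rho). \tag{A.5}$$

The first equality is exact. The second uses $\langle z,(I-uD)^{-1}\theta\rangle=t\chi_u+O(\sqrt{\mu_2\log n})$.

The same estimate holds for each fixed Taylor coefficient in $u$, since $\langle z,D^j\theta\rangle=t\mu_j+O(\sqrt{\mu_2\log n})$ and $z^\top HD^jz=O(L)$ for $j\ge1$. The coefficients of $u$, $u^2$ and $u^3$ give

$$\frac{\Delta\Phi}\Phi=\delta(2\mu_1-1)+O(\rho),\quad \frac{\Delta(\Phi\mu_1)}\Phi=\delta(2\mu_2+\mu_1^2-2\mu_1)+O(\rho),\quad \frac{\Delta(\Phi\mu_2)}\Phi=O(\delta).$$

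As $\delta^2=O(1/n)$, the claims for $\Phi$, $\mu_1$ and $\mu_2$ follow.

Next, $\Pi-M_u=(1-u)D(I-uD)^{-1}$, so (A.2) gives

$$\Delta\log\det M_u=\delta(1-u)(\chi_u-1)/u+O(\rho+J/n). \tag{A.6}$$

At $u=0$ the main term is $\delta\mu_1$, which is the claim for $\det H$.

Finally, choose $u>0$ with $\lambda=u^2/(1-u)$, and let $v=-u/(1-u)$. Then $v^2/(1-v)=\lambda$, $u+v=-\lambda$, and $(I-uD)(I-vD)=I+\lambda HD$. By (A.5), both $\Psi_u$ and $\Psi_v$ satisfy $\Delta\Psi=\delta\{\Psi^2/(\lambda\Phi)-\Phi\}+O(\rho\Phi)$. Since $\Psi_u-\Psi_v\asymp\Phi$, subtraction yields

$$\Delta\log(\Psi_u-\Psi_v)=\delta(u\chi_u+v\chi_v)/\lambda+O(\rho).$$

Because $\det(I+\lambda HD)=(\det H)^2/(\det M_u\det M_v)$, (A.6) yields

$$\Delta\log\det(I+\lambda HD)=\delta(2\mu_1-1)-\delta(u\chi_u+v\chi_v)/\lambda+O(\rho+J/n).$$

Take $b=\log\{(\Psi_u-\Psi_v)/\Phi\}$. ∎

Put $A_k=\sum_{i<k}\delta_i\mu_{2,i}$ and $\tilde\Lambda_k=\log(\Phi_k/\Phi_0)+s_k$. Let $\Gamma(H)=2\sum\psi(a)$, summed over the positive eigenvalues of $H$. By interlacing, $\Gamma(H_k)$ is nonincreasing and at most $\Gamma_n$.

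**Lemma A.3.** *We have*

$$\mu_{1,k}\ge-C\min\{1+s_k\log n,\ \log n\}/L, \tag{A.7}$$

$$\Lambda_k\ge\tilde\Lambda_k+\mu_{1,k}-C/L\ge A_k/2-C(1+s_k\log n)/L. \tag{A.8}$$

*If $\bar k=o(n)$ then, uniformly over $k\le\bar k$ with $A_k\le J\log n$,*

$$\tilde\Lambda_k=\Gamma(H_0)-\Gamma(H_k)+o(J). \tag{A.9}$$

**Proof.** Note that $\mu_1^2\le\mu_2$ and $C\rho\le\delta\mu_2/2+C'\log n/n$. Thus $\Delta\mu_1\ge-\delta\mu_1-C\log n/n$, which with (A.3) gives (A.7). It follows that

$$\Delta(\tilde\Lambda+\mu_1)\ge\delta\mu_2/2-C\log n/n.$$

Jensen's inequality gives $\Phi/R\le1-\mu_1\le e^{-\mu_1}$. This proves (A.8).

Under the hypotheses of (A.9), the Cauchy inequality gives $\sum_{i<k}(\rho_i+J/n)=o(J)$. Call a function $f$ *conserved* if $\operatorname{tr}f(H_kD_k)-\operatorname{tr}f(H_0D_0)=o(J)$ uniformly. By Lemma A.2, $\log(1+\lambda x)$ is conserved for each small $\lambda>0$.

The closed span of the functions $x^{-1}\log(1+\lambda x)$ in $C[-C,1/4]$ contains all monomials, as difference quotients in $\lambda$ show. Since $\|H_kD_k\|_*\le CJ$, every $f$ for which $f(x)/x$ is continuous is conserved.

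Take $f(x)=\log\{(1+\sqrt{1-4x})/2\}$. Then

$$f(a(1-a))=\log\max(a,1-a)=\log a+\psi(a).$$

Hence $2\log(\det H_k/\det H_0)=\Gamma(H_0)-\Gamma(H_k)+o(J)$. By Lemma A.2, the left side is $\tilde\Lambda_k+o(J)$. ∎

It remains to show that $\Gamma(H_k)$ does decrease. The selected column has lost every earlier comparison, and the resulting bias could in principle suppress the unstable directions. The next two lemmas exclude this.

Let $\ell=\lceil n\log^2n/L^2\rceil$, and define the norm

$$\omega_k(w)=|\langle w,\theta_k\rangle|+|\langle w,D_k\theta_k\rangle|+\max_{1\le j\le\min(\ell,k)}\frac{|\langle w,\theta_k-\theta_{k-j}\rangle|}{\sqrt{jL/n}}+\frac{|w|}{\sqrt n},$$

where an empty maximum is zero.

**Lemma A.4.** *We have $\omega_k(w)\le C|w|$. For all $w$ and all $b$ with $|b|\le1$,*

$$E_k\{\langle\tilde z,w\rangle\langle z,b\rangle\}-\langle w,b\rangle\prec(1+\sqrt L\,|\langle b,\theta_k\rangle|)\,\omega_k(w).$$

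**Proof.** *Step 1: geometry of the past.* We have

$$\theta_{k+1}=(\Phi_k/\Phi_{k+1})^{1/2}\{\theta_k-tHz/(z^\top Hz)\}. \tag{A.10}$$

Each step therefore changes the inner product with an earlier $\theta_i$ by $O(L/n)$. Consequently,

$$\langle\theta_i,\theta_k\rangle\ge1-C(k-i)L/n,\qquad \langle z_j,\theta_i\rangle\ \begin{cases}=0,&j\le i,\\ \ge\sqrt L,&i<j\le i+\ell.\end{cases} \tag{A.11}$$

In particular, $\omega_k(w)\le C|w|$.

The deterministic weights $c_j$ used below are supported on at most $\ell$ consecutive indices. For these,

$$\Big|\sum c_jz_j\Big|^2\le4n\sum c_j^2. \tag{A.12}$$

Indeed, the partial sum $\Sigma$ up to $j$ is orthogonal to $\theta_j$. The next term thus raises $|\Sigma|^2$ by at most $C|c_{j+1}||\Sigma|\sqrt{\log n}+2nc_{j+1}^2$. Summing and using $\ell\log n=o(n)$ gives (A.12).

For $j<k$, we have $\langle\theta_k,H_jz_{j+1}\rangle=-\langle\theta_k,D_jz_{j+1}\rangle=O(\sqrt L)$. Hence (A.1) gives

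$$|(H_i-H_k)\theta_k|^2\le C\theta_k^\top(H_i-H_k)\theta_k\le C(k-i)L/n. \tag{A.13}$$

*Step 2: directions in which the density increases.* Assume $|w|=1$. Put $\tilde w=w-\langle w,\theta_k\rangle\theta_k$ and $\omega'=\omega_k(w)\log^2n$. If $\omega'>1$, the lemma follows from Lemma A.1, so assume $\omega'\le1$. Define

$$v=\sqrt{L/n}\,\theta_k-\frac2{\sqrt n}\sum_{j=1}^{\min(\ell,k)}j^{-1/2}z_{k+1-j},\qquad y=\pm\tilde w+\omega'v .$$

By (A.11) and (A.12), $|v|\le C\sqrt{\log n}$ and

$$\langle y,\theta_k\rangle=\omega'\sqrt{L/n},\qquad \langle y,\theta_{k-j}\rangle\le-\tfrac12\omega'\sqrt{jL/n}\quad(1\le j\le\min(\ell,k)). \tag{A.14}$$

Let $\mathcal G$ be the set of $z$ with $q(z)>0$ that satisfy Lemma A.1 for the matrices $I,H_i$ and the vectors $w,b,v,\theta_i,H_i\tilde w,H_iv$, for all $i\le k$. With $\epsilon_0=n^{-10}$, we claim that

$$q(z+\epsilon_0y)\ge q(z)\qquad(z\in\mathcal G). \tag{A.15}$$

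First let $i\le k-\ell$, and let $r$ be the length of the component of $\theta_i$ orthogonal to $\theta_k$. Testing against $z_{i+1}+\dots+z_{i+\ell}$, which is orthogonal to $\theta_k$, gives $r\ge\log n/(2\sqrt L)$. On $\mathcal G$,

$$|\langle z,\theta_i\rangle|\le t\sqrt{1-r^2}+Cr\sqrt{\log n}\le t-c\log^2n/\sqrt L,$$

whereas $\tau_i(z^\top H_iz)^{1/2}=t+O(\log n/\sqrt L)$. The $i$th constraint therefore survives the shift.

Now let $k-\ell<i\le k$. Then $T_i>0$ near $z$, and its derivative along $y$ has the sign of

$$\langle y,\theta_i\rangle-\langle z,\theta_i\rangle\langle z,H_iy\rangle/(z^\top H_iz).$$

By (A.13), $\langle H_i\theta_k,\tilde w\rangle=O(\omega_k(w)+\log n/\sqrt L)$. So $\langle z,H_iy\rangle=O(\log n+\omega'\sqrt{L\log n})$, and the second term above is $o(\omega'\sqrt{L/n})$ throughout the shift. By (A.14), $T_k$ increases and the other $T_i$ decrease. In view of (A.4), this proves (A.15).

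*Step 3: change of variables.* Let $b_0=1+\sqrt L|\langle b,\theta_k\rangle|$ and $F(z)=(b_0\log n+\langle z,b\rangle)_+$, which is affine near $\mathcal G$. Translating the normal measure and using (A.15),

$$E_kF\ge E_k\Big[1_{\mathcal G}\,(F+\epsilon_0\langle b,y\rangle)\exp\{-\epsilon_0\langle z,y\rangle-\epsilon_0^2|y|^2/2\}\Big].$$

Expanding in $\epsilon_0$ gives $E_k\{F\langle z,y\rangle\}\ge\langle b,y\rangle-n^{-5}$. On $\mathcal G$, $\langle z,v\rangle\prec1$. Using both signs in $y$, we obtain

$$E_k\{F\langle z,\tilde w\rangle\}-\langle b,\tilde w\rangle\prec b_0\,\omega_k(w).$$

The same argument with $F=1$ gives $E_k\langle z,\tilde w\rangle\prec\omega_k(w)$, which removes the constant in $F$. Since $\langle z,\tilde w\rangle=\langle\tilde z,w\rangle$ and $|w-\tilde w|\le\omega_k(w)$, the lemma follows. ∎

The next lemma bounds $\omega_k$ using the present state alone.

**Lemma A.5.** *There is a constant $j_0$ such that, for all $k$ and all $f\in V_k$ with $|f|\le1$,*

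$$\omega_k(D_kf)\prec\max_{1\le j\le j_0}|\langle\theta_k,D_k^jf\rangle|+\sqrt{J/n}.$$

**Proof.** Denote the given time by $k_0$ and the right side by $\Xi$. For bounded $r$, let

$$\Omega_r=\max\{\omega_k(D_k^jf):1\le j\le2r+1,\ (k_0-r\ell)_+\le k\le k_0\}.$$

We show that, if $2r+2\le j_0$,

$$\Omega_r\prec\Xi+L^{-1/2}\Omega_{r+1}. \tag{A.16}$$

Since $\Omega_r=O(1)$, iterating $\lceil1/\xi\rceil+1$ times then proves the lemma.

For $k<k_0$, $f$ is orthogonal to $z=z_{k+1}$. Thus $\langle f,M_uz\rangle=-\langle f,(\Pi-M_u)z\rangle$, and for any fixed $b$,

$$\Delta\langle f,M_ub\rangle=(1-u)\langle z,D(I-uD)^{-1}f\rangle\,\frac{\langle z,M_ub\rangle}{z^\top M_uz}.$$

Take $b=\eta$ and $b=p_i$, where $i\le k$. The coefficients of $u^j$ in $\langle f,M_ub\rangle$ are then $\langle f,D^jp_k\rangle$ and $\langle f,(D^j-D^{j+1})p_i\rangle$, respectively. Hence the increments in $k$ of

$$\langle f,D_k^jp_k\rangle/|p_i|\qquad\text{and}\qquad\langle f,D_k^jp_i\rangle/|p_i| \tag{A.17}$$

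are sums of boundedly many terms

$$\pm m^{-1}\langle z,D^lf\rangle\{\langle z,D^{l'}b'\rangle+O_\prec(\sqrt{L/n})\},\qquad l\ge1,\quad l+l'\le j+1.$$

Here $b'=p_k/|p_i|$ for the first quantity and $b'=\Pi_k\theta_i$ for the second.

Let $j\le2r+2$. Sum over $n_1$ steps starting at $i$, within the time range of $\Omega_{r+1}$, with $n_1\le\ell$ for the second quantity. Split $\langle z,D^lf\rangle$ into $t\langle\theta,D^lf\rangle$ and $\langle\tilde z,D^lf\rangle$.

* The first part contributes $O(n_1L\Omega_{r+1}/n)$.
* The second part is $O(\sqrt J)$. Its product with the remainder contributes $O_\prec(\sqrt{n_1JL}/n)$.
* What remains is the inner product of $f$ with $\sum m^{-1}D^l\tilde z\,\langle z,D^{l'}b'\rangle$. The summands have norm $O(\sqrt{JL}/n)$. By Azuma's inequality, the martingale part has norm $\prec\sqrt{n_1JL}/n$, and this event does not involve $f$. By Lemma A.4, the conditional means contribute $O_\prec(n_1\sqrt L\,\Omega_{r+1}/n)$.

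Since $n_1L/n\prec1/L$, each quantity in (A.17) changes by

$$O_\prec\big\{\sqrt{n_1L/n}\,\big(L^{-1/2}\Omega_{r+1}+\sqrt{J/n}\big)\big\}.$$

Also, $|p_k|/|p_i|=1+O((k-i)L/n)$. Following the first quantity up to $k_0$ bounds the first two terms of $\omega_k(D_k^jf)$. The two quantities agree at $k=i$, so their difference bounds the third term. The fourth is $O(n^{-1/2})$. This proves (A.16). ∎

From now on, $\kappa=(J/L)^{\varsigma/5}$. Thus $\kappa$ is polynomially small, and $\sqrt{J/L}\le\kappa^5$.

**Lemma A.6.** *Fix $0<\epsilon<\bar a<1/2$. Suppose that $k_0\le n/3$ and that $H_{k_0}$ has an eigenvalue $a\in[\epsilon,\bar a]$. Then, with conditional probability $1-o(1)$ uniformly, either the process is stopped, or $A_k$ increases by $c\kappa^4$ before $s_k$ has increased by $\log n/(1-2\bar a)$.*

**Proof.** Let $w$ be a corresponding unit eigenvector. For $k\ge k_0$, put

$$w_k=\Pi_kw,\quad x_k=\langle\theta_k,w\rangle,\quad \alpha_k=\frac{w^\top H_kw}{|w_k|^2},\quad e_k=H_kw-\alpha_kw_k,$$

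$$G_k=\prod_{i=k_0}^{k-1}\{1+\delta_i(\tfrac12-a)\},\qquad B_k=(|x_{k_0}|+n^{-1/2})G_k .$$

Let $k_1$ be the first time at which $B_k\ge\kappa^{1/2}$. Then $s_{k_1}-s_{k_0}\le\log n/(1-2\bar a)-1$. Since $\Delta\mu_2=O(\delta)$, it suffices to show that $\mu_{2,k}>\kappa^2$ for some $k\in[k_0,k_1]$. We may assume $\mu_{2,k_0}\le\kappa^2$. Then $|x_{k_0}|\le2\kappa$, so $G_{k_1}\to\infty$.

We follow the process until $k_1$, or until one of the following first fails:

$$\mu_{2,k}\le\kappa^2,\qquad |x_k|\le\kappa^{-1/4}B_k,\qquad |e_k|\le\kappa^{1/2}B_k. \tag{A.18}$$

During this period, $\sum\delta\prec1$ and $|Dz|\le C\kappa\sqrt L$. Each step changes $|w_k|^2$ and $w^\top H_kw$ by $O(\delta\kappa^{1/2})$. Hence $|w_k|-1\prec\kappa^{1/2}$ and $\alpha_k-a\prec\kappa^{1/2}$. Since $Dw_k=(1-\alpha)w_k-e$, Lemma A.5 gives

$$\omega_k(w_k)+\omega_k(Hw)\prec|x|+|e|+\sqrt{J/n}\le C\min(\kappa\sqrt L\,B,\ \kappa^{1/4}). \tag{A.19}$$

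*The defect $e_k$.* The oblique projection $\mathcal P=\Pi-Hzz^\top\Pi/(z^\top Hz)$ fixes $V_{k+1}$ and annihilates $Hz$. It satisfies $H_{k+1}=\mathcal PH$ and

$$\|\mathcal P\|^2=|Hz|^2|\Pi z|^2/(z^\top Hz)^2\le1+C\kappa^2\delta.$$

With $\nu=\langle z,w_k\rangle$, we have $w_k=w_{k+1}+\nu\Pi z/|\Pi z|^2$. Therefore

$$H_{k+1}w-\alpha_kw_{k+1}=\mathcal P\big(e_k+\alpha_k\nu Dz/|\Pi z|^2\big).$$

The norm of the left side is at least $|e_{k+1}|$. As $\nu\prec\sqrt n\,B$, it follows that

$$\Delta|e|^2\le2\alpha\nu\langle z,De\rangle/m+O_\prec(\kappa^{3/2}\delta B^2).$$

The first term on the right is $O_\prec(\kappa^{3/2}\sqrt\delta B^2)$. To find its conditional mean, write $\nu=tx+\langle\tilde z,w_k\rangle$ and note that $\langle w_k,De\rangle=-|e|^2$. By Lemma A.4, (A.18) and (A.19), the mean is $O_\prec(\kappa^{5/4}\delta B^2)$. Since $e_{k_0}=0$ and $B_k$ increases, Azuma's inequality gives $|e_k|^2\prec\kappa^{5/4}B_k^2$. So the third inequality in (A.18) does not fail.

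*The amplitude $x_k$.* By (A.10), Lemma A.2 and (A.18),

$$x_{k+1}=\{1+\delta(\tfrac12-a)\}x_k-m^{-1}t\langle\tilde z,Hw\rangle+O_\prec(\kappa^{1/4}\delta B_k).$$

Apply Lemma A.4 to $Hw$, first with $b=\theta$ and then with $b$ the component of $Hw$ orthogonal to $\theta$. By (A.19), the middle term has conditional mean $O_\prec(\kappa\delta B_k)$ and conditional variance $\{a^2+o(1)\}\delta/m$. Hence

$$x_k/G_k=x_{k_0}+Z_k+O_\prec(\kappa^{1/4}B_{k_0}),$$

where $Z_k$ is a martingale with increments $\prec\sqrt{\delta/n}/G_{k+1}$. By Azuma's inequality, $Z_k\prec n^{-1/2}$. So the second inequality in (A.18) does not fail either.

If we stop before $k_1$, continue $Z$ with independent symmetric increments $\pm a\sqrt{\delta/m}/G_{k+1}$. The martingale central limit theorem shows that $\sqrt{n-k_0}\,Z_{k_1}$ is asymptotically $N(0,a^2/(1-2a))$. This holds along any sequence of initial states, and hence uniformly. Whatever the value of $x_{k_0}$, we thus have $|x_{k_0}+Z_{k_1}|\ge B_{k_0}/\log n$ with conditional probability $1-o(1)$.

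On this event, suppose $\mu_2\le\kappa^2$ up to and including $k_1$. At that time,

$$\kappa\ge|\langle\theta,Dw_k\rangle|\ge(1-\alpha)|x|-|e|\ge c\kappa^{1/2}/\log n,$$

which is impossible for large $n$. ∎

**Lemma A.7.** *Under* (C2) *and* (C5), *condition* (C3) *holds, and*

$$h\sum_if(a_i)\to\frac1\pi\int_0^\infty f\big(\{1-\widehat K(x)\}^2\big)\,dx \tag{A.20}$$

*for every continuous $f$ vanishing near $0$ and $1$. The local constant smoother also satisfies* (C4).

**Proof.** The local design moments converge uniformly to those of a uniform design. Hence

$$S_{ij}=(nh)^{-1}(c_i+c_i'v)K(v),\qquad v=(U_j-U_i)/h,$$

where $c_i,c_i'$ are bounded, and $(c_i,c_i')\to(1,0)$ uniformly for $U_i\in[2h,1-2h]$. The absolute row and column sums are bounded, so $\|S\|=O(1)$. The rows sum to one, so $|(I-S)\mathbf g|^2=O(nh^2)$.

Consider the rows with $U_i$ in an interval of length $h$. Their nonzero entries have the form $\int w_i'(x)1(x\le U_j)\,dx$. Here $|w_i'|\le C/(nh^2)$, and both $x$ and $U_j$ range over an interval of length $3h$. This factors the block into two operators with Hilbert–Schmidt norms $O((nh^2)^{-1/2})$ and $O((nh^2)^{1/2})$. Each block thus has bounded nuclear norm, and $\|S\|_*=O(J)$.

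Let $S^\circ$ be the circulant matrix with weights $(nh)^{-1}K(l/(nh))$. Then $\|S-S^\circ\|_F^2=o(J)$. By Mirsky (1960), this bounds the sum of squared differences between the ordered singular values of $I-S$ and $I-S^\circ$. The eigenvalues of $S^\circ$, indexed by $-n/2<j\le n/2$, equal $\widehat K(2\pi jh)+o(1)$ for bounded $jh$. By summation by parts, they are $O(1/|jh|)$. Now (A.20) follows by Riemann summation.

For the local constant smoother, $I-S$ is a diagonal matrix, bounded above and below, times the graph Laplacian $\mathcal L$ with weights $(nh)^{-1}K((U_j-U_i)/h)$. Divide the indices into consecutive blocks of size $\asymp nh$, small enough that the weights within a block and between adjacent blocks exceed $c/(nh)$. If $\bar f$ is the vector of block averages of $f$, then

$$f^\top\mathcal Lf\ge c|f-\bar f|^2+c\,nh\sum_b(\bar f_{b+1}-\bar f_b)^2 .$$

The Laplacian of a path on $N_0$ vertices has eigenvalues $4\sin^2\{\pi j/(2N_0)\}$. Hence $I-S$ has rank $n-1$ and $a_j\ge c\min(1,jh)^4$. This implies (C4). ∎

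### Appendix B. Proofs of the Theorems

All statements below hold with probability tending to one.

**Proof of Theorem 1.** Fix $0<\epsilon<1/4$. Divide the path into consecutive windows, on each of which $s_k$ increases by between $\log n/(2\epsilon)$ and $\log n/(2\epsilon)+1$. Let $k_\epsilon$ be the first window start at which $H_k$ has no eigenvalue in $[\epsilon,1/2-\epsilon]$. Set $k_\epsilon=\infty$ if there is none before $n/3$.

Lemma A.6 applies to each earlier window, with conditional failure probability at most some $\pi_n\to0$. The probability that, for some $j$, at least half of the first $j$ such windows fail is at most $\sum_j2^j\pi_n^{j/2}\to0$. Therefore

$$A_k\ge c\kappa^4\lfloor cs_k/\log n\rfloor\qquad\text{for all }k\le\min(k_\epsilon,n/3). \tag{B.1}$$

We claim that, uniformly over $k\le\bar k$ with $k\ge k_\epsilon$ or $A_k>J\log n$,

$$\Lambda_k\ge\Gamma_n(\epsilon)-C\epsilon J-o(J), \tag{B.2}$$

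where $C$ does not depend on $\epsilon$. If $A_k>J\log n$, this follows from (A.8), since $\Gamma_n(\epsilon)=O(J)$.

Otherwise, $k\ge k_\epsilon$ and (A.9) applies. At most $CJ$ eigenvalues lie below $1/2$, and $\psi\le C\epsilon$ on $[1/2-\epsilon,1/2]$. By interlacing, $\Gamma(H_k)\le\Gamma(H_{k_\epsilon})$ is at most $C\epsilon J$ plus the part of $\Gamma(H_0)$ due to eigenvalues below $\epsilon$. The rest of $\Gamma(H_0)$ is $\Gamma_n(\epsilon)+O(1)$, because $d_0$ is fixed. Now (A.8) and (A.9) give (B.2).

For $k\ge n(J/L)^{1-\varsigma}$, we have $s_k\ge2J\kappa^{-5}$. By (B.1), either $k>k_\epsilon$ or $A_k>J\log n$, so (B.2) applies. Since $\epsilon$ can be taken arbitrarily small and $\Gamma_n(\epsilon)$ increases as $\epsilon$ decreases, part (a) follows.

Under (C4), $\Gamma_n=O(J)$, and part (a) gives $\Lambda_k\ge\Gamma_n-o(J)$. As long as $A_k\le J\log n$, (A.8) and (A.9) give $A_k=O(J)$. By induction, (A.9) therefore holds for every $k\le\bar k$. Since $R_k\le\Phi_k/a_1$, (A.3) and (C4) yield

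$$\Lambda_k\le\Gamma_n+\log(1/a_1)+o(J)\le\Gamma_n+o(J).$$

This proves part (b). ∎

**Proof of Theorem 2.** Take $\varsigma=1/4$, and note that $k^*\asymp n\sqrt{J/L}=o(n)$. The excess of $\mathrm{BIC}_2$ over its value at $\mathcal M_T$, after $k$ further steps, is

$$\mathcal B_k=\log(R_k/R_0)+2Lk/n=\Lambda_k-\sum_{i<k}\delta_i\,i/n . \tag{B.3}$$

The last sum is at most $s_kk/n$. For $k=o(n)$, it equals $\{1+o(1)\}Lk(k-1)/n^2$. For $\mathrm{BIC}_1$ one adds $k\log n/n$, which is nonnegative and $o(J)$.

For part (a), we show that $\mathcal B_k>0$ for $1\le k\le(1-\epsilon)k^*$. Choose $c_0>0$ with $1+c_0<2-3\xi$, and consider three ranges.

*Range 1: $s_k\le(\log n)^{-1/2}$.* We have $R_{i+1}=R_i-\Phi_i\tau_i^2$ and $\Phi_i/R_i\le1-\mu_{1,i}$. By (A.7),

$$n\log(R_i/R_{i+1})\le(n-i)\tau_i^2+C\sqrt{\log n}.$$

By Lemma A.1, the variables $y_i=(n-i)\tau_i^2-2L+\log L$ satisfy $E_i\{e^{y_i/4}1(y_i\le L)\}\le C$. Thus $\sum_{i<k}y_i\le(k/2)\log L$ for all $k$, except with probability $o(1)+\sum_k(CL^{-1/8})^k\to0$. Hence $n\mathcal B_k\ge k(\tfrac12\log L-C\sqrt{\log n})>0$.

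*Range 2: $(\log n)^{-1/2}<s_k\le(1+c_0)\log n$.* We use a union bound over models, in the manner of Chen and Chen (2008). Let $P_0$ be the spectral projection of $H_0$ for eigenvalues at least $1-1/L$. Its rank is $n'=n-O(JL)$, and $H_0\succeq(1-1/L)P_0$. The positive part of $H_0-P_0$ is at most $H_0$ and has trace $O(JL)$. By (C3), it follows that $|P_0\eta|^2\ge R_0(1-C/L)$.

For a fixed set of $k$ null columns, regress $P_0\eta$ on their images under $P_0$. The fraction of $|P_0\eta|^2$ that remains is a product of independent $\mathrm{Beta}((n'-i)/2,1/2)$ variables, $1\le i\le k$. With $\lambda=(n'-k)(1-1/L)/2$, each has moment of order $-\lambda$ at most $C\sqrt L$. There are at most $(ed/k)^k$ such sets, and $n/(2\lambda)=1+k/n+O(1/L)$. Except with probability $e^{-k}$, Markov's inequality gives

$$n\log(R_0/R_k)\le k(2L+s_k-2\log k+\log L+C)+Cn/L .$$

In this range, $2\log k-\log L=\{2-3\xi+o(1)\}\log n$ and $n/L\le Ck\sqrt{\log n}$. Hence $\mathcal B_k>0$ throughout.

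*Range 3: $s_k>(1+c_0)\log n$.* By (A.20), we can choose $\epsilon'$ so small that the right side of (B.2), with $\epsilon'$ in place of $\epsilon$, exceeds $(1-\epsilon)\Gamma_KJ$. The last sum in (B.3) is at most $\{(1-\epsilon)^2+o(1)\}\Gamma_KJ$. So $\mathcal B_k>0$ when $k\ge k_{\epsilon'}$.

For $k<k_{\epsilon'}$, choose $\bar a>0$ with $1/(1-2\bar a)<1+c_0$. By (A.20) and interlacing, $H_0$ has an eigenvalue in $[\bar a/2,\bar a]$. Lemma A.6 with $k_0=0$ gives $A_k\ge c\kappa^4$. Combined with (B.1), this gives $A_k\ge c\kappa^4s_k/\log n$. Since $k/n\le C\kappa^5$, (A.8) and (B.3) yield

$$\mathcal B_k\ge s_k\big(c\kappa^4/\log n-C\log n/L-C\kappa^5\big)>0 .$$

This proves part (a).

For part (b), Lemma A.7 and (C4) give $h\Gamma_n\to\Gamma_K$. By Theorem 1(b), uniformly for $k^*/2\le k\le2k^*$,

$$\mathcal B_k=\Gamma_KJ\{1-(k/k^*)^2+o_p(1)\}.$$

Together with the three ranges above, this shows that $\mathcal B_k\ge-o_p(J)$ for all $k\le k^*$. In contrast, $\mathcal B_k\le-cJ$ at $k=\lfloor(1+\epsilon/2)k^*\rfloor$. The minimizer of either criterion therefore lies beyond $k^*$. ∎

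**Projection smoothers.** If $S$ is an orthogonal projection, then $D_k=0$ and $\Phi_k=R_k$. Lemma A.2 gives $\Lambda_k=O(k\log n/n)$. By (B.3), both criteria fall below their values at $\mathcal M_T$ when $k=\lceil Cn\log n/L\rceil$ and $C$ is large. This is the comparison stated in Section 3.3.
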